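\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Av}{Av}

\begin{document}
\title{Ergodic Convergence of Saddle Point Mirror Descent Characterizes Quadratic Kernels -- A Hamiltonian View Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Stochastic Saddle Point Mirror Descent (SSPMD) algorithm returns a weighted average of its iterates, and this average approaches the set of saddle points of every convex-concave problem. For the Euclidean mirror map, the ergodic theorems of Baillon, Bruck, Nemirovski and Yudin say more: the average converges to one saddle point. We prove that this is true for no other kernel. For mirror maps that are sums of copies of a smooth kernel, the average converges on all problems if and only if the kernel is quadratic. Every other kernel fails on a bilinear problem, both for the algorithm and for its projected dynamical system. Next, we give a $4\times4$ zero-sum game in which the average strategy of multiplicative weights fails to converge, from a suitable initial point, for every bounded non-summable step-size sequence. Finally, we show that noise does not restore convergence: for an analytic mirror map, the averages of SSPMD and of its zeroth-order version diverge with probability close to one from an open set of initial points.
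\end{abstract}

\section{Introduction}
Convex-concave saddle point problems model zero-sum games, constrained programs and robust learning, and mirror descent is the standard way to adapt a first-order method to their geometry. Paul, Mahindrakar and Kalaimani \cite{PMK} studied the SSPMD algorithm and its zeroth-order version (SZSPMD) through a projected dynamical system in the Hessian metric of the mirror map. Their aim was to describe individual runs rather than expected values. Their convergence results use a strictness assumption: each point that is not a saddle point must make one of the saddle inequalities strict. Some such assumption is unavoidable, since the iterates circulate in bilinear games with an interior equilibrium. The algorithm of Nemirovski, Juditsky, Lan and Shapiro \cite{NJLS} therefore outputs the \emph{average} of the iterates. This average approaches the set of saddle points without any strictness. For the entropy this is the familiar fact that multiplicative weights solves zero-sum games on average \cite{FS,HSV}.

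Does the output of a run have a limit? In Euclidean geometry it does. Following Baillon's nonlinear ergodic theorem \cite{Ba,BB}, Bruck \cite{Br} and Nemirovski and Yudin \cite{NY} proved that the averaged gradient method converges to a single solution, however large the solution set is. Stochastic versions are also known \cite{BH}. Much of the Euclidean theory carries over to mirror descent on replacing squared distances by Bregman divergences, and one might expect the same here. This paper shows that the ergodic theorem does not carry over to any non-quadratic kernel.

Earlier negative results concern other situations. Time averages of replicator dynamics and multiplicative weights can diverge in games that are not zero-sum \cite{Ga,DFPPV}, where they need not approach the equilibrium set at all. In zero-sum games the dynamics are Hamiltonian \cite{Ho,BP19}, and the iterates can drift to the boundary \cite{BP18} or behave chaotically \cite{SAF,CP}. These findings do not decide whether the average has a limit. Bolte and Pauwels \cite{BoP} constructed a special Legendre function whose behavior at the boundary makes mirror descent diverge on a linear objective. Their construction does not apply to a prescribed kernel. The closest work is that of Moon \cite{Mo}, who showed that fictitious play, which uses unregularized best responses, can fail to converge to a point in zero-sum games. We know of no such result for multiplicative weights, or for a mirror map that is smooth and strongly convex on the whole constraint set.

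Our method is as follows. Mirror descent stabilizes certain linear functions of the \emph{dual} iterate, whereas the output averages the \emph{primal} iterate. If the mirror map is not quadratic, trajectories with the same dual invariants can have different primal averages, and we build trajectories that alternate between two of them. The principle that a horseshoe contains orbits without time averages is classical \cite{Ta}. The work lies in producing a horseshoe inside mirror descent for an arbitrary kernel, in detecting it with a linear function of the iterate, and in retaining it under discretization. We use topological crossings \cite{BW}, the stretching of paths \cite{PZ} and linked twist maps \cite{De}. The matrix game is inspired by van Strien's analysis of fictitious play \cite{vS}.

Our contributions are the following.
\begin{enumerate}
\item Averaged SSPMD converges on all convex-concave problems if and only if its kernel is quadratic (Theorem~\ref{main}). In particular, it fails for the entropy, the Tsallis entropies, the logarithmic barrier and $|x|^p$ with $1<p\ne2$.
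\item In one $4\times4$ zero-sum game, the average of multiplicative weights, and of dual averaging with any continuous strictly convex regularizer, can diverge for every bounded non-summable step-size sequence. This includes constant steps and steps $k^{-1/2}$. With one more action for each player, multiplicative weights fails from the uniform initial point (Theorem~\ref{mwu}).
\item For an analytic mirror map, divergence occurs with probability close to one, from an open set of initial points, for every unbiased oracle of bounded variance and for the Gaussian zeroth-order oracle (Theorem~\ref{noise}).
\end{enumerate}

\section{Notation and Math Preliminary}
\subsection{Notation}
The Euclidean norm is $|\cdot|$, the $i$th component of $x$ is $x[i]$, and $s_+=\max\{s,0\}$. Smooth means $C^\infty$. The normal cone of a convex set $\mathcal Z$ is $\mathcal N_{\mathcal Z}$, the conjugate of $R$ is $R^*$, and
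\[
\mathbb D_R(w,z)=R(w)-R(z)-\ip{\nabla R(z)}{w-z}.
\]
The mean of a function $h$ over $[a,b]$ is $\Av_{[a,b]}h$. The letter $C$ denotes constants that may change from line to line.

\subsection{Math Preliminaries}
We use two standard facts about a hyperbolic saddle of a planar diffeomorphism \cite{Ir}. If its eigenvalues are positive, the map is locally topologically conjugate to $(u,v)\mapsto(2u,v/2)$. If the map is jointly $C^2$ in the point and in a Banach space parameter, compact arcs of its invariant manifolds depend in a $C^1$ way on the parameter. We also use the following known result.

\begin{proposition}[\cite{FoS}]\label{near}
Let $V$ be a smooth planar vector field with a hyperbolic saddle, and let $f_h=\mathrm{id}+hV+h^2V_1(\cdot,h)$ with $V_1$ smooth. For small $h>0$, $f_h$ has a nearby hyperbolic saddle with positive eigenvalues. As $h\to0$, compact initial arcs of the invariant manifolds of $V$ are $C^1$ limits of the corresponding arcs for $f_h$.
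\end{proposition}

Let $B$ be the closed unit disc in $\R^2$ and let $\psi$ be smooth on an open interval $J$. A \emph{ridge function} of $\psi$ is a function $p\mapsto\psi(b+\ip ap)$ on $B$, where $[b-|a|,b+|a|]\subset J$. The next lemma is the usual density argument for neural networks \cite{LLPS}.

\begin{lemma}\label{ridge}
If $\psi$ is not a polynomial, its ridge functions span a dense subspace of $C^4(B)$. The same holds for $\psi'$.
\end{lemma}
\begin{proof}
Differentiating in $a$ at $a=0$ shows that the closed span contains $\psi^{(i+j)}(b)p_1^ip_2^j$. No derivative of $\psi$ vanishes identically, so the closed span contains all polynomials.
\end{proof}

The following lemma produces divergent averages. Let $h_\lambda:[0,\infty)\to\R$ be uniformly bounded measurable functions indexed by a compact interval. A \emph{stage} is a pair $(\Lambda,\tau)$, where $\Lambda$ is a nonempty compact subinterval and $\tau:\Lambda\to[0,\infty)$ is continuous.

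\begin{lemma}\label{steer}
Let $c_0<c_1$ and $\tau_*>0$. Suppose that some stages, at least one, are called good, and that each good stage $(\Lambda,\tau)$ has two good successors $(\Lambda^j,\tau^j)$, $j=0,1$, with $\Lambda^j\subseteq\Lambda$, $\tau^j\ge\tau+\tau_*$, and
\[
\Av_{[\tau,\tau^0]}h_\lambda\le c_0\ \text{ on }\Lambda^0,\qquad
\Av_{[\tau,\tau^1]}h_\lambda\ge c_1\ \text{ on }\Lambda^1 .
\]
Then for some $\lambda$, $\liminf_{t\to\infty}\Av_{[0,t]}h_\lambda\le c_0$ and $\limsup_{t\to\infty}\Av_{[0,t]}h_\lambda\ge c_1$.
\end{lemma}
\begin{proof}
The function $\tau$ of a stage is bounded. Taking successor $0$ sufficiently often therefore brings the mean from time zero below $c_0+1/l$, uniformly on the remaining interval. Successor $1$ likewise brings it above $c_1-1/l$. Do both for $l=1,2,\dots$, and choose $\lambda$ in the intersection of the nested intervals.
\end{proof}

\section{Problem Statement}
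Consider the problem $\min_{x\in\mathcal X}\max_{\gamma\in\mathcal Y}L(x,\gamma)$, with set of saddle points $\mathcal S$. Write $z=(x,\gamma)$, $\mathcal Z=\mathcal X\times\mathcal Y$, $R(z)=R_x(x)+R_\gamma(\gamma)$ and $F=\partial_xL\times\partial_\gamma(-L)$. The projected dynamical system of \cite{PMK} is
\begin{equation}\label{pds}
\nabla^2R(z)\,\dot z\in-F(z)-\mathcal N_{\mathcal Z}(z).
\end{equation}
The SSPMD algorithm and its output are
\begin{equation}\label{alg}
z_{k+1}=\arg\min_{z\in\mathcal Z}\{\alpha_k\ip{G_k}{z}+\mathbb D_R(z,z_k)\},\qquad
\bar z_k=\frac1{t_k}\sum_{l<k}\alpha_lz_l,\qquad t_k=\sum_{l<k}\alpha_l .
\end{equation}

\begin{assumption}\label{A1}
The sets $\mathcal X,\mathcal Y$ are nonempty, compact and convex. On a neighborhood of $\mathcal Z$, $L$ is finite and convex-concave, and $R$ is smooth with positive definite Hessian.
\end{assumption}
\begin{assumption}\label{A2}
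Given the history $\mathcal F_k$, the oracle is $G_k=g_k+M_k$, where $g_k=\mathbb E[G_k|\mathcal F_k]\in F(z_k)$ and $\mathbb E[|M_k|^2|\mathcal F_k]\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{A3}
The step-sizes are deterministic and positive, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.
\end{assumption}

No strictness is assumed. The next proposition records what the classical arguments \cite{Br,NY,NJLS} give.

\begin{proposition}\label{known}
Under Assumptions \ref{A1}--\ref{A3}, almost surely $\dist(\bar z_k,\mathcal S)\to0$ and $\mathbb D_R(w,z_k)$ converges for every $w\in\mathcal S$. If $R$ is quadratic, $\bar z_k$ converges almost surely.
\end{proposition}
\begin{proof}
For $w=(w_x,w_\gamma)\in\mathcal Z$, the optimality condition in \eqref{alg} and strong convexity give
\[
\mathbb D_R(w,z_{k+1})\le\mathbb D_R(w,z_k)-\alpha_k\big(L(x_k,w_\gamma)-L(w_x,\gamma_k)\big)-\alpha_k\ip{M_k}{z_k-w}+C\alpha_k^2|G_k|^2 .
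\]
Almost surely the series $\sum\alpha_kM_k$, $\sum\alpha_k\ip{M_k}{z_k}$ and $\sum\alpha_k^2|G_k|^2$ converge. Summation and Jensen's inequality show that every cluster point of $\bar z_k$ lies in $\mathcal S$. For $w\in\mathcal S$ the difference of the two values of $L$ is nonnegative, so $\mathbb D_R(w,z_k)$ converges. Hence $\ip{\nabla R(z_k)}{w-w'}$ converges for all $w,w'\in\mathcal S$.

If $\nabla R$ is affine, $\ip{\nabla R(\bar z_k)}{w-w'}$ converges too. Taking for $w,w'$ two cluster points of $\bar z_k$ gives $\ip{\nabla R(w)-\nabla R(w')}{w-w'}=0$, so $w=w'$.
\end{proof}

A \emph{kernel} is a smooth function $r$ with positive definite Hessian on an open convex subset of a Euclidean space. A problem is \emph{generated by $r$} if $R_x$ and $R_\gamma$ are sums of finitely many copies of $r$, acting on separate blocks of coordinates. For one-dimensional $r$ these are the usual separable mirror maps. We ask for which kernels the last assertion of Proposition~\ref{known} holds. Section~\ref{cont} constructs the required continuous-time dynamics, and Section~\ref{disc} treats the algorithms.

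\section{Projected Dynamical System for Bilinear Problems}\label{cont}
In this section $r$ is a one-dimensional kernel with $r(0)=r'(0)=0$. Its conjugate $\psi=r^*$ is smooth on the range $J$ of $r'$, where $\psi'=(r')^{-1}$.

\subsection{A Hamiltonian Representation}
Given $a_i,a_j',\ell\in\R^2$, $b_i\in J$ and an integer $N\ge1$, define
\begin{align}
L(x,\gamma)&=N\Big\langle\frac1N\sum_ix[i]a_i-\ell,\ \frac1N\sum_j\gamma[j]a_j'\Big\rangle,\label{bil}\\
\widetilde H(p,q)&=\frac1N\sum_i\psi(b_i+\ip{a_i}p)-\ip\ell p+\frac1N\sum_j\psi(\ip{a_j'}q)+\mathrm{const},\label{Ht}
\end{align}
and associate to $(p,q)\in\R^2\times\R^2$ the point
\begin{equation}\label{emb}
x[i]=\psi'(b_i+\ip{a_i}p),\qquad\gamma[j]=\psi'(\ip{a_j'}q).
\end{equation}
At this point $\partial L/\partial x[i]=\ip{a_i}{\nabla_q\widetilde H}$ and $\partial L/\partial\gamma[j]=\ip{a_j'}{\nabla_p\widetilde H}$. Thus, while the constraints are inactive, \eqref{emb} carries solutions of
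\begin{equation}\label{hamt}
\dot p=-\nabla_q\widetilde H,\qquad\dot q=\nabla_p\widetilde H
\end{equation}
to solutions of \eqref{pds}. It also carries the explicit Euler scheme for \eqref{hamt} to the algorithm \eqref{alg} with exact gradients.

Assume for the rest of the section that $\psi$ is not a polynomial. Let $\mathcal K$ be the class of functions on $B$ that are sums of a positive definite quadratic form, an affine function, and a finite nonnegative combination of ridge functions of $\psi$. For $K\in\mathcal K$ we study
\begin{equation}\label{ham}
\dot p=-q,\qquad\dot q=\nabla K(p),\qquad H(p,q)=K(p)+\tfrac12|q|^2 .
\end{equation}
We write $X_H$ for this vector field. Later $H$ will be approximated by Hamiltonians of the form \eqref{Ht}.

\subsection{Existence of a Homoclinic Crossing}
The \emph{trace} of a solution of \eqref{ham} is the set of its positions $p(t)$.

\begin{lemma}\label{trace}
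Let two solutions of \eqref{ham} have the same energy. If $p(t)=p'(t')$ for uncountably many pairs $(t,t')$, the solutions agree up to a shift and possibly a reversal of time.
\end{lemma}
\begin{proof}
Some such pair is not isolated, so the two velocities there are linearly dependent. They have equal length because the energies agree. Hence $q(t)=\pm q'(t')$, and uniqueness for \eqref{ham} applies.
\end{proof}

For an energy $E$, we use $(p_1,q_1)$ as coordinates on the section $\{H=E,\ p_2=0,\ q_2<0\}$. The first return map $f_K$ preserves area.

\begin{lemma}\label{cross}
There are $K\in\mathcal K$ and $E$, with $\{K\le E\}$ contained in the interior of $B$, such that $f_K$ has a hyperbolic fixed point $o$ with positive eigenvalues and the following property. In suitable smooth coordinates, a compact arc of its unstable manifold and a compact arc of its stable manifold, neither containing $o$, are graphs over the same interval, and their difference takes both signs.
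\end{lemma}
\begin{proof}
\textbf{Step 1: A resonance.} Choose $b\in J$ with $\psi''''(b)\ne0$ and $a>0$ with $[b-a,b+a]\subset J$. For $w>0$ put
\[
W(s)=\tfrac12s^2+w\big(\psi(b+as)-\psi(b)-a\psi'(b)s\big).
\]
The oscillator with energy $e=W(p_1)+q_1^2/2$ has period
\[
T(e)=\frac{2\pi}{\sqrt{W_2}}\Big(1+\frac{5W_3^2-3W_2W_4}{24W_2^3}\,e+o(e)\Big),\qquad W_j=W^{(j)}(0);
\]
see \cite[\S28]{LL}. The coefficient of $e$ is nonzero for small $w$. Fix such a $w$ and a small $e_0>0$ with $T'(e_0)\neq0$. Put
\[
\omega=2\pi/T(e_0),\qquad K_0(p)=W(p_1)+\tfrac12\omega^2p_2^2,\qquad E=2e_0 .
\]
For $K$ near $K_0$, the set $\{K\le E\}$ lies in the interior of $B$, and $f_K$ is defined on the disc $\{e\le3e_0/2\}$.

Let $(\theta,I)$ be angle and action for the first oscillator, with $\theta=0$ at the right turning point, and let $I_0$ be the action at $e_0$. For $K_\epsilon=K_0+\epsilon p_1p_2\in\mathcal K$ we have the smooth expansion
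\[
f_{K_\epsilon}(\theta,I)=\big(\theta+\nu(I)+O(\epsilon),\ I+\epsilon m(\theta,I)+O(\epsilon^2)\big),\qquad\nu(I_0)=0,\quad\nu_1:=\nu'(I_0)\ne0 .
\]
At $I_0$ the unperturbed motion is $p_1=P_0(\theta+\omega t)$, $p_2=A\sin\omega t$. Here $A>0$, and $P_0$ is even and strictly decreasing on $(0,\pi)$. Since $\dot e=-\epsilon\dot p_1p_2$ and $de/dI=\omega$ at $I_0$,
\[
m(\theta,I_0)=\frac1\omega\int_0^{2\pi/\omega}p_1\dot p_2\,dt=m_1\cos\theta,\qquad
m_1=-\frac A\omega\int_0^{2\pi}P_0'(\phi)\sin\phi\,d\phi>0 .
\]
Set $h=\sqrt\epsilon$ and $I=I_0+hY$. In the coordinates $(\theta,Y)$, the return map has the form in Proposition~\ref{near} with the pendulum field $V=(\nu_1Y,m_1\cos\theta)$.

This field has a saddle $(\theta_*,0)$ and a separatrix loop around the cylinder on which $\theta$ increases. Fix a small $h$. For every $K$ in a $C^4$ neighborhood of $K_\epsilon$, the map $f_K$ then has a saddle $o$. An unstable arc leaving $o$ is a graph $Y^u(\theta)$ up to $\theta_*+3\pi/2$. A stable arc is a graph $Y^s(\theta)$ from $\theta_*+\pi/2$ up to $o+(2\pi,0)$. Both are $C^1$-close to the loop. Put $d_K=Y^u-Y^s$ on $\Theta=[\theta_*+\pi/2,\theta_*+3\pi/2]$.

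\textbf{Step 2: Either $d_K$ takes both signs or $d_K\equiv0$.} Let $\mathcal C$ be the closed curve that follows the unstable graph from $o$ to the angle $\theta_*+\pi$, moves along a vertical segment $S$ (possibly a point) to the stable graph, and follows that graph back to $o$. In the $(p_1,q_1)$ plane, $\mathcal C$ and $f_K(\mathcal C)$ enclose equal areas. Hence $\oint Y\,d\theta$ is the same on both curves.

The map $f_K$ is $C^1$-close to the identity and increases $\theta$ near $S$. So $f_K(S)$ is a nearly vertical arc joining the two graphs, strictly to the right of $S$. If $d_K$ does not take both signs, the difference of the two integrals is, up to sign, the area bounded by $S$, $f_K(S)$ and the two graphs. This area must vanish. The graphs then agree on a fundamental domain of $f_K$, and by invariance on all of $\Theta$.

\textbf{Step 3: Splitting.} If $d_{K_\epsilon}\not\equiv0$ we are done. Suppose $d_{K_\epsilon}\equiv0$. Each $\theta\in\Theta$ then gives a homoclinic solution $\zeta^\theta=(p^\theta,q^\theta)$ that is on the common graph at time $0$. Let $\mathcal M_\theta$ be the derivative of $K\mapsto d_K(\theta)$ at $K_\epsilon$. It is a bounded linear functional on $C^4(B)$. Let $\Gamma$ be the trace of the periodic solution through $o$. For smooth $P$ vanishing near $\Gamma$, we have the Melnikov formula
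\begin{equation}\label{mel}
\pm h\,\mathcal M_\theta(P)=\frac d{d\theta}\int_\R P(p^\theta(t))\,dt .
\end{equation}

To verify it, consider the two solutions for $K_\epsilon+\delta P$ that agree with $\zeta^\theta$ in the far past and in the far future, respectively. Let $\xi^u,\xi^s$ be their derivatives at $\delta=0$, and let $\xi=\partial_\theta\zeta^\theta$. With $\Omega=\sum dp_i\wedge dq_i$, the variational equations give $\frac d{dt}\Omega(\xi,\xi^{u,s})=\ip{\nabla P(p^\theta)}{\partial_\theta p^\theta}$. The right side of \eqref{mel} is therefore $\Omega(\xi,\xi^u-\xi^s)$ at time $0$. Since $\Omega(\xi,X_H)=\pm dH(\xi)=0$, this value is unchanged if both perturbed solutions are shifted in time so that $p_2(0)=0$. After the shift only $dp_1\wedge dq_1=\pm h\,d\theta\wedge dY$ contributes, which gives the left side.

Choose $\theta,\theta'\in\Theta$ whose solutions differ even up to shift and reversal of time. This is possible because an orbit meets the section only countably often. By Lemma~\ref{trace}, the trace of $\zeta^\theta$ has a point outside the compact set formed by $\Gamma$ and the trace of $\zeta^{\theta'}$. For a nonnegative bump function $P$ at this point, the integral in \eqref{mel} is positive at $\theta$ and zero at $\theta'$. So $\mathcal M_{\theta''}\neq0$ for some $\theta''$.

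By Lemma~\ref{ridge}, $\mathcal M_{\theta''}(P)\ne0$ for some ridge function $P$. For small $\delta>0$, the potential $K=K_\epsilon+\delta P$ lies in $\mathcal K$ and has $d_K(\theta'')\ne0$. By Step~2, $d_K$ takes both signs.
\end{proof}

\subsection{Robust Oscillation of Time Averages}
Fix $K$ and $E$ as in Lemma~\ref{cross}. An \emph{$\eta$-solution} is a Lipschitz curve $\zeta=(p,q):[0,\infty)\to B\times\R^2$ with
\[
|H(\zeta)-E|\le\eta\quad\text{and}\quad|\dot\zeta-X_H(\zeta)|\le\eta\ \text{ a.e.}
\]

\begin{proposition}\label{osc}
There are $\eta,c>0$, a continuous $g:B\to[0,\infty)$ and a path $\lambda\mapsto\zeta^0_\lambda$ in $\{H=E\}$ with the following property. Every family of $\eta$-solutions $\zeta_\lambda(t)$ that is continuous in $(\lambda,t)$ and has $\zeta_\lambda(0)=\zeta_\lambda^0$ contains a member with
\[
\liminf_{t\to\infty}\Av_{[0,t]}g(p_\lambda)=0,\qquad\limsup_{t\to\infty}\Av_{[0,t]}g(p_\lambda)\ge c .
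\]
\end{proposition}
\begin{proof}
Write $f=f_K$, and let $\Gamma$ be the trace of the periodic solution through $o$.

\textbf{Step 1: The observable.} No solution starting on the unstable arc of Lemma~\ref{cross} is periodic. By Lemma~\ref{trace} and compactness, there is $\beta>0$ such that each of them reaches $\dist(p,\Gamma)\ge4\beta$ before its first return. Choose a topological chart $(u,v)\in(-3,3)^2$ at $o$ in which $f(u,v)=(2u,v/2)$ on $Q=[-1,1]^2$. Take it so small that solutions starting in $Q$ satisfy $\dist(p,\Gamma)\le\beta$ until their first return. Put $g=(\dist(\cdot,\Gamma)-2\beta)_+$, and let $\zeta^0_\lambda$ run through $[-1,1]\times\{0\}$.

\textbf{Step 2: The excursion.} Some iterate $f^{N_2}$ maps the stable arc into $\{0\}\times(-1,1)$. It maps the two sides of a thin strip around that arc to opposite sides of $\{u=0\}$, inside the interior of $Q$. Since $d_K$ takes both signs, the unstable arc has a subarc in this strip whose endpoints lie on opposite sides. This subarc is $f^{N_1}([u_1,u_2]\times\{0\})$ for some $N_1$ and some $[u_1,u_2]\subset(-1,1)$.

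Call $(w_j)$ a pseudo-orbit if the errors $|w_{j+1}-f(w_j)|$ are below a fixed tolerance. By continuity, we can choose $\rho\in(0,1)$ and then the tolerance so that every pseudo-orbit starting in $Q'=[u_1,u_2]\times[-\rho,\rho]$ has two properties.
\begin{itemize}
\item The point $w_{N_1}$ is so close to the unstable arc that the solution from it reaches $\dist(p,\Gamma)\ge7\beta/2$ before returning.
\item The point $w_{N_1+N_2}$ lies in $Q$. It has $u\le-\rho$ if $w_0$ is on one vertical side of $Q'$, and $u\ge\rho$ if $w_0$ is on the other.
\end{itemize}
We also require that, for $w_j\in Q$, the error in each chart coordinate is at most $\rho/4$.

\textbf{Step 3: From $\eta$-solutions to pseudo-orbits.} The return time extends continuously to points $\zeta\in\R^4$ near the section, as the time $T(\zeta)$ at which the exact flow reaches $\{p_2=0\}$ after one revolution. Along an $\eta$-solution put $\tau_0=0$, $\tau_{j+1}=\tau_j+T(\zeta(\tau_j))$ and $w_j=(p_1,q_1)(\tau_j)$.

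By Gronwall's inequality, the $\eta$-solution stays within $C\eta$ of the exact flow from $\zeta(\tau_j)$ until time $\tau_{j+1}$. Thus $|p_2(\tau_{j+1})|\le C\eta$, independently of the offset at $\tau_j$. The energy error is at most $\eta$, so $\zeta(\tau_{j+1})$ is within $C\eta$ of the point of the section with coordinates $w_{j+1}$. Consequently $|w_{j+1}-f(w_j)|\le C\eta$, with $C$ independent of $j$, as long as $w_j$ stays near $Q$ or the excursion. For small $\eta$ this is a pseudo-orbit. Both $\tau_j$ and $w_j$ are continuous in $\lambda$.

\textbf{Step 4: Steering.} Call $(\Lambda,\tau_j)$ good if the path $w_j(\Lambda)$ lies in $Q$ and meets both sides $u=\pm1$. The initial stage is good. Suppose that a path in $Q$ meets $u\le-\mu$ and $u\ge\mu$, where $\rho\le\mu\le1$. After one return it contains a subpath with the same property for $\min\{1,3\mu/2\}$, and $|v|$ is replaced by at most $|v|/2+\rho/4$.

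For successor $0$, make one return and pass to such a subpath. For small $\eta$, $g$ vanishes throughout this return.

For successor $1$, first repeat this operation until $|v|\le\rho$. Pass to a subpath in $Q'$ joining its vertical sides, and make $N_1+N_2$ returns. Then repeat the operation until $\mu=1$. The total time is uniformly bounded. During the excursion $g$ reaches the value $\beta$, and the speed is bounded. So the mean of $g$ is at least a fixed $c>0$. Lemma~\ref{steer} completes the proof.
\end{proof}

\section{Averaged SSPMD Algorithm}\label{disc}
\subsection{Characterization of Quadratic Kernels}
We can now state and prove the main theorem.

\begin{theorem}\label{main}
For a kernel $r$, the following are equivalent.
\begin{enumerate}
\item[(a)] The kernel $r$ is quadratic.
\item[(b)] For every problem generated by $r$ and every initial point, under Assumptions \ref{A1}--\ref{A3}, the output $\bar z_k$ converges almost surely.
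\end{enumerate}
If $r$ is not quadratic, there are $\eta_*>0$ and a problem generated by $r$, with polytopes $\mathcal X,\mathcal Y$ and with $L$ affine in each variable, such that:
\begin{enumerate}
\item[(i)] the projected dynamical system \eqref{pds} has a solution whose time average does not converge;
\item[(ii)] for every positive sequence with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2\le\eta_*$, there is an initial point from which $\bar z_k$, computed with exact gradients, does not converge.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{known} shows that (a) implies (b). It remains to prove (i) and (ii) for non-quadratic $r$.

\textbf{Step 1: Reduction of the kernel.} If a group of coordinates is constrained to a segment, then \eqref{pds} and \eqref{alg} depend only on the restrictions of $R$ and $L$. They are also unchanged when an affine function is added to $R$. The third derivative of $r$ is nonzero along some line. So we may assume that $r$ is one-dimensional, with $r(0)=r'(0)=0$ and $r''(0)=1$.

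The conjugates of $r$ and $r+s^2/2$ are not both polynomials. Otherwise their derivatives $P,Q$ would satisfy $Q(y+P(y))=P(y)$ with $\deg P\ge2$. This forces $\deg Q=1$, and then $r$ is quadratic. Let $\psi$ be one of these conjugates that is not a polynomial, and apply Proposition~\ref{osc} to it. Decrease $\eta$ if necessary, and choose a closed disc $B'$, so that $\{H\le E+\eta\}$ lies in the interior of $B\times B'$.

\textbf{Step 2: Construction of the problem.} By Lemma~\ref{ridge}, there is a linear combination $\tilde g$ of ridge functions of $\psi'$ with $|\tilde g-g|<c/4$ on $B$. As $\delta\to0$,
\[
\frac{\psi(\delta s)}{\delta^2\psi''(0)}\to\frac{s^2}2\quad\text{in }C^1\text{ on bounded sets}.
\]
The quadratic parts of $H$ are sums of squares of linear forms, so they can be approximated by positive combinations of such terms. Add to $K$, with very small positive weights, the ridge functions of $\psi$ whose parameters $(a,b)$ occur in $\tilde g$. Approximate all weights by positive rationals with a common denominator $N$, and repeat the terms accordingly.

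The result is a Hamiltonian $\widetilde H$ of the form \eqref{Ht} that is within $\eta/4$ of $H$ in $C^1(B\times B')$. Moreover, under \eqref{emb}, \emph{$\tilde g(p)$ is a linear function of $x$}. Take $L$ from \eqref{bil}, and take for $\mathcal X,\mathcal Y$ boxes that contain in their interiors all points \eqref{emb} with $(p,q)\in B\times B'$.

If $\psi=r^*$, this problem is generated by $r$. If $\psi=(r+s^2/2)^*$, replace each coordinate $s$ by $n+1$ coordinates constrained to a segment of the form $(s,s/\sqrt n,\dots,s/\sqrt n)$. The induced kernel $r(s)+nr(s/\sqrt n)$ tends to $r+s^2/2$ in $C^2$ on compact sets. Its conjugate therefore tends to $\psi$ in $C^1$ on compact sets. For large $n$, using this conjugate in place of $\psi$ preserves the strict bounds on $\widetilde H-H$ and $\tilde g-g$.

\textbf{Step 3: Divergence.} The solutions of \eqref{hamt} from the points $\zeta^0_\lambda$ conserve $\widetilde H$, so they form a continuous family of $\eta$-solutions. For one of them, the means of $\tilde g$ have lower limit at most $c/4$ and upper limit at least $3c/4$. This proves (i).

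For (ii), interpolate the Euler iterates from $\zeta_\lambda^0$ linearly between the times $t_k$. An Euler step is orthogonal to $\nabla\widetilde H$, so $\widetilde H$ changes by at most $C\alpha_k^2$ along it. By induction, for small $\eta_*$ the interpolation stays in $B\times B'$ and satisfies
\[
|H-E|\le\eta/2+C\eta_*\le\eta,\qquad|\dot\zeta-X_H(\zeta)|\le\eta/4+C\sqrt{\eta_*}\le\eta .
\]
Proposition~\ref{osc} applies again. Since $\alpha_k\to0$, for $t\in[t_k,t_{k+1}]$ the mean of $\tilde g$ over $[0,t]$ differs by $o(1)$ from a fixed linear function of $\bar x_k$. Hence $\bar x_k$ does not converge.
\end{proof}

\begin{remark}\label{plain}
Multiplying $L$ by a small constant removes the bound $\eta_*$, so every sequence satisfying Assumption~\ref{A3} fails on some multiple of the same problem. If $\alpha_k$ is nonincreasing and $\sum\alpha_k=\infty$, summation by parts shows that convergence of the plain averages $\frac1k\sum_{l<k}z_l$ implies convergence of $\bar z_k$. For such step-sizes, all divergence statements in this paper also hold for plain averages.
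\end{remark}

\begin{remark}
Several copies of the kernel are needed in general. Suppose that the single function $R(z)=\sqrt{1+|z|^2}$ is used jointly for both players. The proof of Proposition~\ref{known} shows that $(1+\ip{z_k}w)/R(z_k)$ has a limit $\chi(w)$ for each $w\in\mathcal S$. Each cluster point $z$ of $\bar z_k$ then satisfies $(1+\ip zw)/m=\chi(w)$ on $\mathcal S$, for some $m\ge1$. For two cluster points, $(1,z)/m-(1,z')/m'$ is orthogonal to both $(1,z)$ and $(1,z')$. It is therefore zero, and $\bar z_k$ converges.
\end{remark}

\subsection{Multiplicative Weights with Arbitrary Step-Sizes}
In matrix games one commonly uses constant steps or steps $k^{-1/2}$. These are not square-summable, and the energy need not stay near a fixed level. We therefore give a second construction, which works at all large energies.

Both players have the four actions $\{\pm1\}^2$. When the row player chooses $(s,i)$ and the column player chooses $(s',i')$, the row player pays $ss'+\varepsilon(2-s)ii'$. In the order $(1,1),(1,-1),(-1,1),(-1,-1)$, the matrix is
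\[
A=\begin{bmatrix}
1+\varepsilon&1-\varepsilon&-1+\varepsilon&-1-\varepsilon\\
1-\varepsilon&1+\varepsilon&-1-\varepsilon&-1+\varepsilon\\
-1+3\varepsilon&-1-3\varepsilon&1+3\varepsilon&1-3\varepsilon\\
-1-3\varepsilon&-1+3\varepsilon&1-3\varepsilon&1+3\varepsilon
\end{bmatrix}.
\]
The optimal strategies of the row player form a segment, parametrized by $h(x)=x[1]-x[2]$. Let $R$ be continuous and strictly convex on the simplex, and infinite outside it. Write $\osc R$ for its oscillation on the simplex. Dual averaging is the recursion
\begin{equation}\label{da}
x_k=\nabla R^*(y_k),\quad\gamma_k=\nabla R^*(\delta_k),\qquad
y_{k+1}=y_k-\alpha_kA\gamma_k,\quad\delta_{k+1}=\delta_k+\alpha_kA^\top x_k .
\end{equation}
For the entropy this is multiplicative weights, and it coincides with \eqref{alg} with exact gradients.

\begin{theorem}\label{mwu}
There is $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and every bounded positive sequence with $\sum\alpha_k=\infty$.
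\begin{enumerate}
\item[(i)] For every such $R$ there are initial scores for which \eqref{da} satisfies $\limsup h(\bar x_k)-\liminf h(\bar x_k)\ge10^{-3}$.
\item[(ii)] One can add a row and a column to $A$ so that the same inequality holds for multiplicative weights started from the uniform strategies.
\end{enumerate}
\end{theorem}
\begin{proof}
Scores of the form
\[
y(s,i)=sp+\varepsilon(2-s)iu,\qquad\delta(s',i')=s'q+\varepsilon i'v
\]
keep this form under \eqref{da}. The vector $\zeta=(p,q,u,v)$ satisfies
\begin{equation}\label{rec}
\zeta_{k+1}=\zeta_k+\alpha_k\big(-\mathbb E_{\gamma_k}s',\ \mathbb E_{x_k}s,\ -\mathbb E_{\gamma_k}i',\ \mathbb E_{x_k}(2-s)i\big)+\alpha_kb_k
\end{equation}
with $b_k=0$. For use in (ii), we allow any $b_k$ with $\sum\alpha_k\|b_k\|_1\le1$ that depends continuously on the parameter $\lambda$ below. Let $\zeta(t)$ be the linear interpolation, and put $h(t)=h(x_k)$ on $[t_k,t_{k+1})$. Write $\rho=|p|+|q|$ and $M=1+\sup\alpha_k+\osc R$.

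At large scales, \eqref{rec} will follow the system
\begin{equation}\label{lim}
\dot p=-\sgn q,\quad\dot q=\sgn p,\qquad\dot u=-\sgn v,\quad\dot v=(2-\sgn p)\sgn u .
\end{equation}
Here $(p,q)$ is a clock. For $\rho=1$ it moves from $(0,-1)$ to $(0,1)$ in time $2$ with $p>0$, and returns in time $2$ with $p<0$. During these two phases $(u,v)$ rotates along the level curves of
\[
e_+=|u|+|v|\qquad\text{and}\qquad e_-=3|u|+|v|,
\]
with periods $4e_+$ and $4e_-/3$, respectively. Let $\Psi_\pm$ be the time-$2$ maps of these rotations.

Put $d=1/100$ and define the annuli $\mathcal A_+=\{2d\le e_+\le3d\}$ and $\mathcal A_-=\{4d\le e_-\le5d\}$. Their intersection consists of one parallelogram in each open quadrant, and on it $d/2\le|v|\le5d/2$. Let $\Pi_\pm$ be the parallelograms in $\{u>0,\ \pm v>0\}$.

\textbf{Claim 1.} For every $\eta>0$ there is $\varepsilon_0\in(0,1/3)$ with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and that, at a time $\tau$, we have $\varepsilon\rho\ge M/\varepsilon_0$ and $(u,v)/\rho\in\Pi_+\cup\Pi_-$. With $\rho=\rho(\tau)$, the curve $\zeta(\tau+\rho t)/\rho$ stays within $\eta$ of the solution of \eqref{lim} with the same initial point, for $0\le t\le3$. Moreover, $\int_0^th(\tau+\rho t')\,dt'$ is within $\eta$ of $\int_0^t\mathbf 1_{p>0}\sgn u\,dt'$ along that solution.

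Suppose not, and take counterexamples with $\varepsilon\to0$ and $\varepsilon\rho/M\to\infty$. The rescaled curves are uniformly Lipschitz up to an error $1/\rho$, so a subsequence converges uniformly. The definition of $x=\nabla R^*(y)$ gives
\[
\sum_ax[a]\,(\max y-y[a])\le\osc R .
\]
An action with $s\neq\sgn p$ trails the best score by at least $2|p|-3\varepsilon|u|$. An action with $i\ne\sgn u$ trails it by at least $2\varepsilon|u|$. So wherever the limit has $p\neq0$, the probability of $s=\sgn p$ tends to one. The same holds for $i$ and $u$, for $s'$ and $q$, and for $i'$ and $v$.

In particular, the limit satisfies $\dot v\sgn u\in[1,3]$ wherever $u\neq0$. Each coordinate therefore crosses zero transversally as long as $(p,q)\ne0$ and $(u,v)\ne0$. Hence the limit solves \eqref{lim}, and the quantities conserved in each phase keep both pairs away from zero. Such solutions are unique and depend continuously on the initial point. The integrals converge by bounded convergence. This contradiction proves the claim.

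For $\varsigma\in\{+,-\}$ and $\Pi\in\{\Pi_+,\Pi_-\}$, say that a stage $(\Lambda,\tau)$ has \emph{type} $(\varsigma,\Pi)$ if, at time $\tau(\lambda)$:
\begin{itemize}
\item $|p|\le2\eta\rho$ and $\varsigma q<0$ for all $\lambda\in\Lambda$;
\item the path $\lambda\mapsto(u,v)/\rho$ lies in $\Pi$ and meets both boundary curves of $\mathcal A_\varsigma$.
\end{itemize}
Start with $p=0$, $q=-\rho_0$, and $(u,v)/\rho_0$ running along a segment in $\Pi_+$ across $\mathcal A_+$. This stage has type $(+,\Pi_+)$.

\textbf{Claim 2.} If $\rho_0$ is large, then $\varepsilon\rho\ge M/\varepsilon_0$ at every stage that has a type.

Normalize $R$ to have maximum $0$ on the simplex, and put $\mathcal H(\zeta)=R^*(y)+R^*(\delta)$. This function is convex, and its partial derivatives are at most $1$ in absolute value. Its derivative at $\zeta_k$ along the unperturbed step is $-x_k^\top A\gamma_k+\gamma_k^\top A^\top x_k=0$. Hence $\mathcal H(\zeta(t))\ge\mathcal H(\zeta(0))-1\ge\rho_0-1$. At a stage with a type,
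\[
\mathcal H\le\rho+\varepsilon(3|u|+|v|)+2\osc R\le2\rho+2\osc R .
\]
Thus $\rho\ge\rho_0/2-M$, which proves the claim.

\textbf{Claim 3.} For a sufficiently small absolute constant $\eta$, a stage of type $(\varsigma,\Pi)$ is followed by a stage of type $(-\varsigma,\Pi')$, for either choice of $\Pi'$.

Put $\tau'=\tau+2\rho-\varsigma p$, with $\rho$ and $p$ evaluated at $\tau$. This is the time at which the exact clock reaches $(0,\varsigma\rho)$. By Claims 1 and 2, the first condition for sign $-\varsigma$ holds at $\tau'$. As $\eta\to0$, we have $\rho(\tau')/\rho(\tau)=1+o(1)$, and the new normalized point is within $o(1)$ of the image of the old one under $\Psi_\varsigma$.

Restrict to a subpath that crosses, and stays within, the middle three fifths of $\mathcal A_\varsigma$. The numbers of turns made by its endpoints under $\Psi_\varsigma$ differ by
\[
\frac1{2d}\Big(\frac1{2.2}-\frac1{2.8}\Big)>4\qquad\text{or}\qquad\frac3{2d}\Big(\frac1{4.2}-\frac1{4.8}\Big)>4 .
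\]
The old subpath lies in one quadrant. So the new path stays in $\mathcal A_\varsigma$ and winds more than twice around the origin. It therefore crosses the quadrant of $\Pi'$ from one axis to the other. Within $\mathcal A_+$, we have $e_-\ge6d$ on the $u$-axis and $e_-\le3d$ on the $v$-axis. Within $\mathcal A_-$, we have $e_+\le5d/3$ on the $u$-axis and $e_+\ge4d$ on the $v$-axis. In both cases a further subpath lies in $\Pi'$ and meets both boundary curves of $\mathcal A_{-\varsigma}$. This proves the claim.

In \eqref{lim} we have $\dot v=\sgn u$ while $p>0$. So the integral of $h$ over a positive phase is $\rho(v'-v+o(1))$, where $v,v'$ are the normalized values at its ends. Over a negative phase it is $o(1)\rho$.

Call the stages of sign $+$ good. For successor $1$, run five clock cycles, ending each positive phase in $\Pi_+$ and each negative phase in $\Pi_-$. The first cycle has $v'-v\ge-2d$, and each of the other four has $v'-v\ge d$. The total time is $(20+o(1))\rho$. For small $\eta$ the mean of $h$ is therefore at least $d/20$. Interchanging $\Pi_+$ and $\Pi_-$ gives successor $0$, with mean at most $-d/20$. Lemma~\ref{steer} and $\alpha_k/t_k\to0$ prove (i).

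For (ii) we use an extra action to set the initial point, a device that also appears in \cite{NAZS}. Let $y^\lambda,\delta^\lambda$ be the initial scores used above. Add an action $0$ for each player, with
\[
A_{00}=0,\qquad A_{a0}=-N-5y^\lambda[a]/\alpha_0,\qquad A_{0a}=N+5\delta^\lambda[a]/\alpha_0\qquad(1\le a\le4).
\]
The rows and columns of the original matrix sum to zero. After one step from the uniform strategies, the original actions therefore have the scores $y^\lambda,\delta^\lambda$, up to common constants.

Each new action is strictly dominated by a margin $N-C$, where $C$ does not depend on $N$ or $\lambda$. Its probability at step $k$ is at most $e^{-(N-C)t_k}$. From step $1$ on, the strategies conditioned on the original actions satisfy \eqref{rec} with $\|b_k\|_1\le Ce^{-(N-C)t_k}$. For large $N$ we have $\sum_{k\ge1}\alpha_k\|b_k\|_1\le1$. The argument for (i) now selects a value of $\lambda$, and with it the game.
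\end{proof}

\begin{remark}
Theorem~\ref{mwu} includes $R(x)=|x|^2/2$. Thus, even in Euclidean geometry and under Assumption~\ref{A3}, the ergodic theorem holds for the projected method \eqref{alg} and fails for dual averaging.
\end{remark}

\subsection{Divergence with Noisy and Zeroth-Order Oracles}
The initial points above are specially chosen. For \eqref{hamt} this is unavoidable: the flow preserves volume, so almost every orbit has a time average by Birkhoff's theorem. One might hope that noise or a random initial point always restores convergence. The last theorem rules this out.

We allow a small bias, and consider oracles
\begin{equation}\label{orc}
G_k=F(z_k)+M_k+b_k,\qquad\mathbb E[M_k|\mathcal F_k]=0,\quad\mathbb E[|M_k|^2|\mathcal F_k]\le\sigma^2,\quad|b_k|\le\sigma(k+1)^{-1/2}.
\end{equation}
The function $L$ below is $C^2$ on the whole space, and its Hessian has polynomial growth. By Taylor's formula, the Gaussian gradient estimate \cite{NS}
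\[
\mu_k^{-1}\big(L(z_k+\mu_kU_k)-L(z_k)\big)U_k,\qquad U_k\sim\mathcal N(0,I),
\]
has bias $O(\mu_k)$ and bounded variance. So \eqref{orc} includes SZSPMD with $\mu_k\le(k+1)^{-1/2}$.

\begin{theorem}\label{noise}
There are cubes $\mathcal X\subset\R^4$, $\mathcal Y\subset\R^2$ and real-analytic mirror maps satisfying Assumption~\ref{A1} with the following property. For each $a\in(3/4,1]$ there are a $C^2$ convex-concave function $L$ and a nonempty open set $\mathcal U\subset\mathcal Z$ such that, for every $z_0\in\mathcal U$, every oracle \eqref{orc}, and $\alpha_k=\alpha(k+1)^{-a}$ with $0<\alpha\le1$,
\[
\mathbb P(\bar z_k\text{ converges})\le C\alpha^2 .
\]
The constant $C$ depends only on $a$ and $\sigma$.
\end{theorem}
\begin{proof}
\textbf{Step 1: The problem.} For $(p,c)\in\R^2\times\R^2$, put $\ell_1=p_1$, $\ell_2=p_1+p_2$ and
\[
K(p,c)=\tfrac12\big(|p|^2+|c|^2-c_1\ell_1^2-c_2\ell_2^2\big).
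\]
The Hessian of $K$ at $0$ is the identity. Its local Legendre transform $R_x$ is therefore analytic, with positive definite Hessian, near a small cube $\mathcal X$ centered at $0$. Let $R_\gamma=|\gamma|^2/2$ on $\mathcal Y=[-1,1]^2$.

Choose $\kappa$ with $1-a<\kappa<a-1/2$, and then $1<\nu<\beta'<\beta<2$ with $\beta(1-a)<\kappa$. Put $\nu_1=1$, $\nu_2=\nu$ and $\theta_j=1/2+1/\nu_j>1$. Define
\[
L(x,\gamma)=x[1]\gamma[1]+x[2]\gamma[2]+\sum_{j=1}^2\frac{(x[2+j])_+^{1+\theta_j}}{1+\theta_j}.
\]
In the dual variable $y=\nabla R(z)=(p,c,\gamma)$ we have $x[2+j]=c_j-\ell_j^2/2$. The field $V(y)=-F(z)$ is
\begin{equation}\label{field}
\dot p=-\gamma,\qquad\dot\gamma=p-c_1\ell_1(1,0)-c_2\ell_2(1,1),\qquad\dot c_j=-(c_j-\ell_j^2/2)_+^{\theta_j}.
\end{equation}
Introduce the complex amplitudes $w=(p+\mathrm i\gamma)e^{-\mathrm it}\in\mathbb C^2$. Fix $A>0$ so that the ball $|y|\le10A$ corresponds to interior points of $\mathcal Z$. For a large $T$, chosen below, define $\mathcal U$ by
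\[
\big||w_1|-A\big|<A/4,\qquad\big||w_2|-3A\big|<A/4,\qquad T^{-\nu_j}<c_j<2T^{-\nu_j}\qquad(\text{at }t=0).
\]

\textbf{Step 2: Removing the noise.} Let $\xi_k=\sum_{l\ge k}\alpha_l(M_l+b_l)$. Doob's inequality and the bound on $b_l$ give $\mathbb E\sup_{l\ge k}|\xi_l|^2\le C\alpha^2(k+1)^{1-2a}$. Summing over dyadic blocks,
\begin{equation}\label{doob}
\mathbb E\sup_k\,(k+1)^{2\kappa}|\xi_k|^2\le C\alpha^2 .
\end{equation}
Define $\tilde y_0=y_0-\xi_0$ and $\tilde y_{k+1}=\tilde y_k+\alpha_kV(\tilde y_k+\xi_k)$. As long as the points $\tilde y_k+\xi_k$ stay in the ball $|y|\le10A$, induction shows that they equal $y_k$ and that the constraints are inactive. The linear interpolation satisfies
\[
\dot{\tilde y}=V(\tilde y+e(t)),\qquad|e(t)|\le|\xi_k|+C\alpha_k\quad\text{on }[t_k,t_{k+1}).
\]
On this interval $(t+T)^\beta\le C_T(k+1)^\kappa$. By \eqref{doob} and Markov's inequality, outside an event of probability $C_T\alpha^2$ we have
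\begin{equation}\label{err}
|\xi_k|+C\alpha_k\le(t+T)^{-\beta}\qquad\text{for all }k\text{ and }t\in[t_k,t_{k+1}].
\end{equation}
We show deterministically that \eqref{err} implies divergence. From now on $p,c,\gamma,w$ refer to $\tilde y(t)$, and constants do not depend on $T$.

\textbf{Step 3: Decay of $c_1$ and $c_2$.} Consider the maximal time interval on which
\begin{equation}\label{boot}
\big||w_1|-A\big|\le A/2,\qquad\big||w_2|-3A\big|\le A/2,\qquad c_j\ge(t+T)^{-\beta'} .
\end{equation}
Each $c_j$ is nonincreasing, so $c_j\le3/T$. For large $T$, the point $\tilde y+e$ stays well inside the ball $|y|\le10A$, and $\dot w=O(1/T)$.

On a window of length $2\pi$, the function $\ell_j$ is thus within $O(1/T)$, together with its derivative, of a sinusoid with amplitude in $[A/2,5A]$. For every $\delta\le A/8$, the time spent in $\{|\ell_j|\le\delta\}$ during the window lies between $\delta/C$ and $C\delta$.

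By \eqref{err} and \eqref{boot}, $|e|/c_j$ is small for large $T$. Hence
\begin{itemize}
\item $0\le-\dot c_j\le(2c_j)^{\theta_j}$ at all times;
\item $-\dot c_j\ge(c_j/2)^{\theta_j}$ when $\ell_j^2\le c_j/2$;
\item $\dot c_j=0$ when $\ell_j^2\ge4c_j$.
\end{itemize}
Since $\theta_j>1$, the relative change of $c_j$ over a window is small. Its decrease over a window is therefore comparable to $c_j^{\theta_j+1/2}=c_j^{1+1/\nu_j}$. Equivalently, $c_j^{-1/\nu_j}$ grows by an amount between $1/C$ and $C$. It follows that
\begin{equation}\label{decay}
C^{-1}(t+T)^{-\nu_j}\le c_j(t)\le C(t+T)^{-\nu_j}.
\end{equation}

\textbf{Step 4: The amplitudes.} Put $\varphi(t)=\frac12\int_0^tc_1$. From \eqref{field}, \eqref{err} and \eqref{decay},
\[
\dot w_2=O\big((t+T)^{-\nu}\big),\qquad
\frac d{dt}\big(w_1e^{\mathrm i\varphi}\big)=-\frac{\mathrm i}2\big(c_1\bar w_1e^{\mathrm i\varphi}\big)e^{-2\mathrm it}+O\big((t+T)^{-\nu}\big).
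\]
The function $c_1$ is monotone, and $|\dot w_1|+\dot\varphi=O((t+T)^{-1})$. So both the size of $c_1\bar w_1e^{\mathrm i\varphi}$ and its total variation after time $t$ are $O((t+T)^{-1})$. Integration by parts shows that $w_1e^{\mathrm i\varphi}$ and $w_2$ move by $O((t+T)^{1-\nu})$ after time $t$.

Fix $T$ so large that this estimate and \eqref{decay} strictly improve \eqref{boot}. Then \eqref{boot} holds for all time, and $w_1e^{\mathrm i\varphi}$ and $w_2$ have nonzero limits $w_1^\infty$ and $w_2^\infty$.

\textbf{Step 5: The average.} Put $W(t)=w_1^\infty e^{-\mathrm i\varphi(t)}+w_2^\infty$. For $t\in[t_k,t_{k+1})$,
\[
x_k[4]=-\tfrac14|W(t)|^2-\tfrac14\operatorname{Re}\big(W(t)^2e^{2\mathrm it}\big)+o(1).
\]
The means of the second term tend to zero because $\dot W\to0$. By \eqref{decay}, $\varphi\to\infty$, so $|W|^2$ has no limit. Its derivative is $O(1/t)$.

If the means of $|W|^2$ over $[0,t]$ converged, its means over $[t,(1+\delta)t]$ would converge to the same limit for every $\delta>0$. On such an interval $|W|^2$ varies by $O(\delta)$, so $|W|^2$ itself would converge. Hence $\bar x_k[4]$ does not converge.
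\end{proof}

\section{Conclusion and Future Direction}
Averaged saddle point mirror descent approaches the set of saddle points for every kernel. It selects a single saddle point on all problems exactly when the kernel is quadratic. The failure occurs on bilinear problems, for multiplicative weights with the usual step-sizes, and, in a suitable geometry, with high probability under noise.

Two questions remain open here. Theorem~\ref{main} uses a number of copies of the kernel that depends on the kernel, and it does not classify individual mirror maps in a fixed dimension. Also, Theorems~\ref{main} and~\ref{mwu} give divergence from particular initial points, whereas Theorem~\ref{noise} uses one particular mirror map and step-size exponents above $3/4$. We do not know whether the average of multiplicative weights can diverge in a zero-sum matrix game from a set of initial points of positive measure.

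\end{document}
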